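# Load Balancing with Item Fragmentation and More Bins than Items: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $N$ items of positive integer sizes with total size $W$. They must be cut into integer fragments and distributed over $B$ bins so that every bin has load $\lfloor W/B\rfloor$ or $\lceil W/B\rceil$. The largest number of fragments in a bin is to be minimized. Bals, Flouri, Kobert, Pissis, and Stougie (2026) proved that, for $B\ge N$, the optimum is at most two and an optimal assignment can be computed and encoded in $O(N)$ time and space, assuming unit-cost arithmetic.

We give a shorter, self-contained proof of their theorem. To obtain two fragments per bin, we remove the small items as in Walker's alias method, lay the other items in a row, and cut the row into bins. To decide whether one fragment per bin suffices, we test whether $B$ lies in a sum of $N$ integer intervals.

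## 1 Introduction

When divisible jobs are spread over processors, each processor should get the same amount of work and should handle few different jobs. Kobert et al. [KFAS14] met this problem in phylogenetic inference. There the jobs are the partitions of a sequence alignment, and a processor pays an overhead for each partition it works on. The problem is NP-hard in general, but Bals et al. [BFK+26] recently solved it in linear time when there are at least as many processors (bins) as jobs (items).

Their proof has two parts, and we simplify both.

The first part builds an assignment with at most two fragments per bin, in three stages. It fills bins in batches, capped so that the numbers of remaining bins and items become equal. It then pairs small items with large ones. Finally, it shows that the leftover items match the leftover bins exactly. We observe that the two numbers never need to be equalized. If the pairing is done first, it can continue until no small item is left, and the other items can then be packed consecutively in any order. This removes the capped batches and the final matching, together with their analysis.

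The second part decides whether one fragment per bin is possible. It counts the fragments of the smaller load that each item supplies. This leads to congruences, forced fragments, blocks of further fragments, and a three-step algorithm. We count the total number of bins that each item occupies. The possible values form an interval, so no modular arithmetic is needed.

**Related work.** Our ingredients are classical. Filling a bin with a whole small item and part of a large one is the basic step of Walker's alias method for random sampling [Wal77]; see also [Knu97, Exercise 3.4.1-7] and the linear-time constructions in [KP79, Vos91]. That method treats $N$ items and $N$ bins of equal capacity. The same step is used in Algorithm 2 of [BFK+26]. Laying jobs in a row and cutting the row is McNaughton's wrap-around rule [McN59].

The algorithm of Kobert et al. also places small items before it splits the others. Chung, Graham, and Varghese [CGV04] studied equal bins holding at most two fragments each, and showed that this restriction wastes no capacity when bins outnumber items. Our contribution is only the shorter route from these ideas to the theorem of Bals et al., in which two different loads occur and the running time must not depend on $B$.

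### 1.1 Problem Definition and Our Contribution

> **Load Balancing with Item Fragmentation (LBIF)**
>
> **Input:** Positive integers $s_1,\dots,s_N$ with sum $W$, and a positive integer $B$.
>
> **Output:** Non-negative integers $x_{i,j}$, for $1\le i\le N$ and $1\le j\le B$, that minimize $\max_j |\{i : x_{i,j}>0\}|$ subject to
> 1. $\sum_j x_{i,j}=s_i$ for every item $i$;
> 2. $\sum_i x_{i,j}\in\{\lfloor W/B\rfloor,\lceil W/B\rceil\}$ for every bin $j$.

A matrix satisfying both constraints is an *assignment*, its positive entries are *fragments*, and its column sums are *loads*. Following [BFK+26], we call the objective value the *combinatorial load* and denote its minimum by $\mathrm{OPT}$.

We use the same model of computation as [BFK+26]: an integer takes unit space, and an arithmetic operation, including integer division, takes unit time. An assignment is output as a list of *records* $(i,x,j,j')$, each stating that $x_{i,j}=\dots=x_{i,j'}=x$. Entries not covered by a record are zero.

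We prove the following theorem without relying on any earlier result.

**Theorem 1.1** (Bals et al. [BFK+26, Theorem 1.3]). *Every LBIF instance with $N\le B$ has $\mathrm{OPT}\le2$. An optimal assignment for such an instance, encoded in $O(N)$ space, can be computed in $O(N)$ time.*

As Bals et al. note, this gives an $(\mathrm{OPT}+1)$-approximation in $O(N\log N)$ time for all instances: for $B<N$, run the $O(N\log N+B)$-time $(\mathrm{OPT}+1)$-approximation of [KFAS14].

### 1.2 Organization and Overview

Section 2 constructs an assignment with combinatorial load at most two. Section 3 finds one with combinatorial load one whenever it exists, and deduces Theorem 1.1. Section 4 remarks on the hypothesis $N\le B$.

If $W<B$, the permitted loads are $0$ and $1$. We then give each item $i$ in turn the next $s_i$ bins, with one unit in each. This is optimal and takes one record per item. From now on we assume $W\ge B$ and write
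$$W=qB+r,\qquad q\ge1,\quad 0\le r<B.$$
Given the first constraint, the second says exactly that **every load is $q$ or $q+1$**. This is also true for $r=0$, since $B$ loads that are at least $q$ and sum to $qB$ all equal $q$.

## 2 At Most Two Fragments per Bin

Give bin $j$ the *target load* $c_j=q+1$ if $j\le r$, and $c_j=q$ otherwise. The target loads sum to $W$. In this section, $s_i$ denotes the part of item $i$ that is still unassigned. The item is *finished* if $s_i=0$, *small* if $0<s_i<q$, and *large* if $s_i\ge q$.

### 2.1 The Algorithm

> **Algorithm 1.**
>
> **▶ Step 1: remove the small items.** Set $j\leftarrow1$. While there is a small item $i$:
> - Pick any large item $h$.
> - Put $s_i$ units of item $i$ and $c_j-s_i$ units of item $h$ into bin $j$.
> - Deduct these amounts from $s_i$ and $s_h$, and increase $j$ by one.
>
> **▶ Step 2: line up and cut.** Lay the unfinished items end to end, in any order. Cut this row into consecutive segments of lengths $c_j,\dots,c_B$, and put them into bins $j,\dots,B$.

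For example, take the sizes $2,5,9,6$ and $B=5$, so that $q=4$ and $r=2$. Writing each unit as the index of its item, one possible run gives
$$\underbrace{11222\mid 22333}_{\text{Step 1}}\mid\underbrace{3333\mid3344\mid4444}_{\text{Step 2}}.$$
Item 2 becomes small in the first iteration and is finished in the second.

### 2.2 Analysis

**Lemma 2.1.** *If $N\le B\le W$, then Algorithm 1 produces an assignment with combinatorial load at most two.*

*Proof.* Let $m=B-j+1$ be the number of empty bins. We claim that Step 1 maintains the following invariant:
$$\text{at most $m$ items are unfinished,}\qquad\text{and}\qquad s_1+\dots+s_N=c_j+\dots+c_B. \tag{1}$$
It holds initially because $N\le B$. Suppose that it holds and that item $i$ is small. Then $m\ge1$, so bin $j$ exists. The at most $m$ unfinished items have total size at least $mq$, so a large item $h$ exists. Any such item can complete the bin, since
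$$0<c_j-s_i\le(q+1)-1\le s_h.$$
The iteration thus fills one bin with two fragments, finishes at least one item, and lowers both sums in (1) by $c_j$. Hence (1) is preserved, and Step 1 ends after at most $N$ iterations.

By (1), the row in Step 2 has exactly the required length, and every item in it is large. A segment meeting three items would contain a whole item and at least one more unit on each side. Its length would be at least $q+2$, which exceeds every target load. ∎

**Lemma 2.2.** *If $N\le B\le W$, then Algorithm 1 can be implemented in $O(N)$ time and space, with $O(N)$ records as output.*

*Proof.* Keep the small items and the large items on two stacks. Each of the at most $N$ iterations of Step 1 then takes constant time and writes two records.

For Step 2, number the unit positions in the bins from $1$ to $W$, bin by bin. Bin $t$ ends at position $\min\{(q+1)t,\ qt+r\}$, so position $p$ lies in bin
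$$\max\bigl\{\lceil p/(q+1)\rceil,\ \lceil (p-r)/q\rceil\bigr\}.$$
A running sum gives the interval of positions occupied by each item of the row. The two formulas then give, in constant time, its first and last bin and its fragments in them. The item completely fills all bins in between, and these form at most two ranges of constant target load. So four records per item suffice. ∎

## 3 Exactly One Fragment per Bin

Here $s_i$ is again the original size of item $i$. The sums of $k$ numbers from $\{q,q+1\}$ are precisely the integers from $kq$ to $k(q+1)$. Therefore item $i$ can be cut into exactly $k$ fragments, each of size $q$ or $q+1$, if and only if $a_i\le k\le b_i$, where
$$a_i=\lceil s_i/(q+1)\rceil,\qquad b_i=\lfloor s_i/q\rfloor .$$

**Lemma 3.1.** *If $B\le W$, then $\mathrm{OPT}=1$ if and only if*
$$a_i\le b_i\ \text{ for all } i,\qquad\text{and}\qquad \sum_i a_i\le B\le\sum_i b_i. \tag{2}$$
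*In $O(N)$ time and space, we can test (2) and, if it holds, output an assignment with combinatorial load one.*

*Proof.* No bin can be empty, because $q\ge1$. So $\mathrm{OPT}=1$ means that the items can be cut into $B$ fragments in total, each of size $q$ or $q+1$. Equivalently, there are integers $k_i\in[a_i,b_i]$ with sum $B$. This implies (2).

Conversely, assume (2). Start with $k_i=a_i$ for all $i$. For $i=1,\dots,N$, increase $k_i$ by $\min\{b_i-a_i,\ B-K\}$, where $K$ is the current value of $k_1+\dots+k_N$. The sum never exceeds $B$, and it reaches $B$ because $\sum_i b_i\ge B$.

Now give each item $i$ in turn the next $k_i$ bins. Put $q+1$ units into the first $s_i-qk_i$ of them and $q$ units into the others. This takes at most two records per item, and both the test and the construction take constant time per item. ∎

*Proof of Theorem 1.1.* The case $W<B$ was settled in Section 1.2. Otherwise, test (2). If it holds, Lemma 3.1 gives an assignment with combinatorial load one, which is optimal. If it fails, then $\mathrm{OPT}\ge2$, so the assignment of Lemma 2.1 is optimal. The time and space bounds follow from Lemmas 2.2 and 3.1. ∎

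## 4 Concluding Remarks

The hypothesis $N\le B$ served only to find a partner for a small item. With one more rule, the proof also covers $N=B+1$: if Step 1 finds no large item, let $h$ be any other small item.

To check this, allow $m+1$ unfinished items in (1). While a small item exists, the equation in (1) still forces $m\ge1$. If all unfinished items are small, there are at least two of them, as their total size is at least $q$. Apart from $i$ and $h$ there are at most $m-1$, so
$$s_i+s_h\ \ge\ (c_j+\dots+c_B)-(m-1)q\ \ge\ c_j.$$
Thus $h$ can complete the bin, and the rest of the proof is unchanged. For equal loads, this refinement of the alias argument is known; it appears, for instance, in the problem "Making Dishes" of the 2020 Chinese National Olympiad in Informatics. The bound $\mathrm{OPT}\le2$ does not extend to $N=B+2$, as three items and one bin show.
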